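# Polynomial-Time Recovery of All k-Sparse Signals From (2+ε)k Measurements, With Stability Depending Only on ε and n/k

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many linear measurements are needed to recover every $k$-sparse signal in $\mathbb R^n$ both stably and in polynomial time. Recovery by $\ell_1$-minimization needs order $k\log(n/k)$ measurements. Prony's method needs $2k$, but amplifies noise exponentially in $k$. We give a randomized construction of matrices with $(2+\varepsilon)k$ rows, together with a polynomial-time decoder whose stability constant depends only on $\varepsilon$ and $n/k$. The constant is exponential in a polynomial of $n/k$ and $1/\varepsilon$. With $(4+\varepsilon)k$ rows and fixed $\varepsilon$, it is quasi-polynomial in $n/k$. Given a support estimate of size $l$ and known accuracy $\alpha$, the first count becomes $(1+\varepsilon)(2k-\max\{2\alpha-1,0\}\,l)$, which is optimal up to the factor $1+\varepsilon$ when $n\ge l+2k$.**

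***Index Terms*—Compressive sensing, partial support information, Prony's method, stable recovery, error correction over the reals.**

## I. Introduction

Compressive sensing reconstructs a sparse or compressible signal $x\in\mathbb R^n$ from

$$y=Ax+e,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. Let $T_0$ index the $k$ largest entries of $x$ in magnitude. One often has an estimate $T$ of $T_0$, with $|T|=l$ and accuracy $\alpha=|T\cap T_0|/l$. The usual way to use it [1], [2] is to solve

$$\min_u\ w\|u_T\|_1+\|u_{T^c}\|_1\quad\text{subject to}\quad\|Au-y\|_2\le\eta,\tag{2}$$

where $w\in[0,1]$ and $\eta$ bounds the noise.

Yu and Baek [3] weakened the conditions on $A$ under which (2) is stable, even for small $\alpha$. Further conditions were obtained in [4], and sharp isometry conditions for $w=1$ in [5]. Behind this line of work is a question that refers to no particular program: *how few measurements allow every sparse signal to be recovered stably and efficiently, and how many does a support estimate save?* Two definitions make it precise.

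*Definition 1 (Load).* The load of $x$ on a set $v$ of indices is

$$\mu_T(x;v)=|T\cap v|+2\,|(\operatorname{supp}(x)\cap v)\setminus T|.$$

We write $\mu_T(x)$ when $v$ is the whole index set. For $|T|\le K$, put

$$\sigma_{K,T}(x)=\min\{\|x-x^\circ\|_2:\mu_T(x^\circ)\le K\}.$$

*Definition 2 (Stability).* Let $A$ have spectral norm $\|A\|\le1$. A decoder is *$(K,C)$-stable* if, given $y$, any $T$ with $|T|\le K$, and any tolerance $\nu>0$, it returns $x^*$ with

$$\|x-x^*\|_2\le C\big(\|e\|_2+\sigma_{K,T}(x)+\nu\big)\tag{3}$$

for all $x$ and $e$ satisfying (1).

For $T=\emptyset$ and $K=2k$, the term $\sigma_{K,T}(x)$ is the error of best $k$-term approximation. Linear algebra forces $m\ge K$.

Known methods either stay far from this bound or give up one of the requirements. For every matrix, $\ell_1$-minimization needs order $k\log(n/k)$ rows to recover all $k$-sparse signals [6], [7]. Prony's method, which is Reed–Solomon decoding over the reals, needs $2k$ rows [8], [9]. However, with consecutive Fourier rows and $m/n$ bounded away from one, every decoder amplifies noise exponentially in $k$ [10], [11]. Spatial coupling is efficient and robust at the information limit, but it treats random signals with a known distribution [12], [13]. The scheme of [14] trades measurements for stability, but succeeds only with high probability for each fixed signal.

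We show that $m=(1+\varepsilon)K$ rows suffice for all signals at once, with polynomial-time decoding and with $C$ depending only on $\varepsilon$ and $n/K$. The key technique is to replace $x$ by local moments with rapidly decreasing weights. A vector with $\kappa$ nonzero entries is determined by its first $\kappa$ moments, so its later weighted moments are negligible. An arbitrary support thus becomes, approximately, a union of a few long intervals. There are so few such unions that one random partition spreads all of them evenly. The decoder alternates between estimating the moments and deriving support information about their errors, and each round halves the error.

Section II states and proves the main theorem. Section III shows in which respects it is sharp and compares it with earlier work. Section IV treats other noise models and error correction, and Section V concludes.

## II. Recovery by Feeding Back Support Information

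Write $[n]=\{1,\dots,n\}$, and let $x_v$ denote $x$ with its entries outside $v$ set to zero. All constants in $O(\cdot)$ are absolute. A nearest vector to $x$ of load at most $K$ is obtained by keeping $x_T$ and the $\lfloor(K-|T|)/2\rfloor$ largest other entries. Definition 1 also gives

$$|\operatorname{supp}(x-x')\cap v|\le\tfrac12\big(\mu_T(x;v)+\mu_T(x';v)\big).\tag{4}$$

**Theorem 2.1:** There is an absolute constant $c$ with the following property. Let $1\le K\le n$ be integers, $0<\varepsilon\le1$, $M=n/K$ and $L=\varepsilon^{-1}\ln(eM)$. In each of the two cases

$$\text{(a)}\quad m\le(1+\varepsilon)K,\qquad C=\exp(cM^2L^{15}),$$

$$\text{(b)}\quad m\le(2+\varepsilon)K,\qquad C=\exp(cL^{16}),$$

there is a rational $m\times n$ matrix $A$ with $\|A\|\le1$ that has a deterministic $(K,C)$-stable decoder. The decoder runs in time polynomial in $n$ and the bit lengths of $y$ and $\nu$. A randomized polynomial-time construction produces such a matrix and decoder with probability at least $0.9$.

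The matrix does not depend on $T$, and the decoder needs no bound on the noise. Taking $K=2k$ gives the counts in the abstract after rescaling $\varepsilon$.

*Proof:* We begin with a quantitative form of errors-and-erasures decoding for Reed–Solomon codes. Assign distinct nodes $\xi_t\in\{1/B,2/B,\dots,1\}$ to the indices $t$ in some set. Define

$$V_px=\Big(\sum_tx_t\xi_t^{\,i-1}\Big)_{i=1}^p,\qquad\Gamma(B,p)=(4B)^{4p}.$$

**Lemma 2.2:**

1) Every $p$-sparse $h$ satisfies $\|h\|_1\le(4B)^p\|V_ph\|_\infty$.

2) Given $u\in\mathbb R^p$ and $T$ with $|T|\le p$, one can compute in polynomial time a vector $\hat x$ with $\mu_T(\hat x)\le p$ such that
$$\|\hat x-x\|_1\le\Gamma(B,p)\|u-V_px\|_\infty\quad\text{whenever }\mu_T(x)\le p.$$
If $u=0$, then $\hat x=0$.

*Proof:* The case $p=0$ is trivial. For a polynomial $f$, let $\|f\|$ be the $\ell_1$-norm of its coefficients. The Lagrange polynomials on $\operatorname{supp}(h)$ have degree less than $p$ and norm at most $(2B)^p$. Thus $|h_t|\le(2B)^p\|V_ph\|_\infty$, which gives 1).

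For 2), put $s=\lfloor(p-|T|)/2\rfloor$ and $f_T(\xi)=\prod_{t\in T}(\xi-\xi_t)$. Define a linear functional on polynomials of degree less than $p$ by $\Lambda(\xi^{i-1})=u_i$. By linear programming, find a monic $q$ of degree $s$ with $\|q\|\le2^s$ that minimizes $\max_{0\le i<s}|\Lambda(\xi^if_Tq)|$. Let

$$U=\{t\notin T:|q(\xi_t)|<(2B)^{-s}\}.$$

Each node indexed by $U$ is at distance less than $1/(2B)$ from a root of $q$, so $|U|\le s$. Let $\hat x$ be the vector supported on $W=T\cup U$ whose first $|W|$ moments agree with those given by $u$.

Suppose $\mu_T(x)\le p$. Put $S=\operatorname{supp}(x)\setminus T$, $\eta=\|u-V_px\|_\infty$ and $\gamma=(4B)^p$. For $\deg f<p$ we have

$$\Big|\Lambda(f)-\sum_tx_tf(\xi_t)\Big|\le\|f\|\eta.$$

The polynomial $\xi^{s-|S|}\prod_{t\in S}(\xi-\xi_t)$ is feasible, with objective value at most $2^p\eta$. Hence the $s$-sparse vector $h_t=x_tf_T(\xi_t)q(\xi_t)$ satisfies $\|V_sh\|_\infty\le2^{p+1}\eta$. Outside $W$ we have $|f_T(\xi_t)q(\xi_t)|\ge B^{-|T|}(2B)^{-s}$, so 1) gives

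$$\|x_{W^c}\|_1\le B^{|T|}(2B)^s(4B)^s2^{p+1}\eta\le\gamma^2\eta.$$

The first $|W|$ moments of $\hat x-x_W$ are therefore at most $(1+\gamma^2)\eta$ in magnitude. By 1) again,

$$\|\hat x-x\|_1\le(\gamma+\gamma^3+\gamma^2)\eta\le\gamma^4\eta.\qquad\square$$

Let $H=\lceil c_0L\rceil$, where $c_0$ is a sufficiently large absolute constant. Then $H\ge c_0/\varepsilon$ and

$$4H^{20}M\le2^{H/4}.\tag{5}$$

If $K<H^7$, take $B=n$ and $A=V_K/n$. Treat the approximation error as noise and apply Lemma 2.2. Since $\ln n=O(H)$, this proves both cases with $m=K$ and $\ln C=O(H^8)$. From now on assume $K\ge H^7$.

The next lemma recovers vectors whose support consists of few intervals. It adapts to the reals the redistribution idea of Alon, Edmonds and Luby [15] and Guruswami and Indyk [16].

**Lemma 2.3:** Let $K'\ge H^7$ and $N\le e^HK'$. Call a pair $(E,F)$ of disjoint subsets of $[N]$ *regular* if $|E|+2|F|\le K'$ and each set is a union of at most $K'/H^6$ intervals.

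With probability at least $0.9$, the construction below gives a matrix $\Psi$ with $N$ columns, at most $(1+O(1/H))K'$ rows and $\|\Psi\|\le1$, such that the following holds for an integer $\Gamma_0=\exp(O(H^4))$. Suppose that $(E,F)$ is regular, $\operatorname{supp}(d)\subseteq E\cup F$ and $\|e\|_2\le\eta$. Given only $E$, $\eta>0$ and $\Psi d+e$, a polynomial-time algorithm finds $d$ to within $\Gamma_0\eta$ in $\ell_2$-norm. On zero data it returns zero.

*Proof:* Put

$$b=\lceil K'/H^3\rceil,\qquad p=H^3+H^2,\qquad f=\lceil b/H^2\rceil.$$

By adding dummy coordinates, assume that $b$ divides $N$ and $K'\le N\le2e^HK'$. Partition $[N]$ uniformly at random into $b$ buckets of equal size.

Give weight $1$ to the elements of $E$ and weight $2$ to those of $F$. For a fixed regular pair, a fixed family of $f$ buckets has expected weight at most $fH^3$. The Chernoff bound holds for sampling without replacement [17, Theorem 4]. It shows that this weight reaches $fp=(1+1/H)fH^3$ with probability at most $e^{-fH/6}$.

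There are at most $(eH^2)^f$ families. With $D=K'/H^6$, counting interval endpoints bounds the number of regular pairs by

$$\Big(\frac{e(N+1)}{2D}\Big)^{4D}\le e^{8DH}\le e^{8f}.$$

So, with probability at least $0.95$, every family of $f$ buckets has weight less than $fp$ for every regular pair. Call a bucket *overloaded* if its weight exceeds $p$. There are then fewer than $f$ overloaded buckets, and their total weight is less than $fp$.

Let $s=2fp$, so that $2K'/H^2\le s\le16K'/H^2$. We use two standard facts [9, Theorems 9.2, 6.13 and 4.25]. First, with probability at least $0.95$, a normalized random sign matrix $G$ with $O(s\ln(eN/s))=O(K'/H)$ rows satisfies

$$\tfrac12\|g\|_2^2\le\|Gg\|_2^2\le\tfrac32\|g\|_2^2\quad\text{for all $2s$-sparse }g.$$

Second, such a matrix satisfies, for every $s$-sparse $g$ and every $g'$,

$$\|g'-g\|_2=O\Big(s^{-1/2}\max\{\|g'\|_1-\|g\|_1,0\}+\|G(g'-g)\|_2\Big).\tag{6}$$

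We take the number of rows to be a square, so that $G$ is rational. Splitting a vector into $s$-sparse pieces gives $\|G\|\le2^H$.

Let $V$ apply $V_p$ to each bucket, with node spacing $b/N$. It has $bp\le(1+2/H)K'$ rows and norm at most $\sqrt{pN/b}\le2^H$. Define

$$\Psi=4^{-H}\begin{pmatrix}V\\G\end{pmatrix}.$$

To decode, multiply the data by $4^H$ and apply Lemma 2.2 in each bucket, using the elements of $E$ in that bucket as support information. Use zero in any bucket with more than $p$ elements of $E$. Call the result $d_1$.

The restriction $g$ of $d-d_1$ to the overloaded buckets is $s$-sparse. The rest of $d-d_1$ has norm at most $4^H\Gamma(N/b,p)\eta$. Subtracting $Gd_1$ from the second part of the data therefore gives $Gg$, up to an error of norm at most a known number $\eta'=\exp(O(H^4))\eta$.

Solve (2) for the matrix $G$ with $w=1$ and noise bound $2\eta'$, to accuracy $\eta'$ in the objective. By (6), this finds $g$ to within $O(\eta')$. Adding the solution to $d_1$ completes the algorithm. $\square$

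We now construct $A$. Let $B$ be the power of two with $H^7M\le B<2H^7M$. The two cases differ in three parameters:

$$\text{(a)}\quad J=0,\ R=2B,\ \chi=1;\qquad\qquad\text{(b)}\quad J=\log_2B,\ R=H^7,\ \chi=2.$$

Cover $[n]$ by $\lceil n/B\rceil\le2K/H^7$ consecutive intervals of length $B$, called *roots*, and ignore indices above $n$. Halve each root repeatedly to obtain a binary tree of *cells* at levels $0,\dots,J$. In both cases a leaf has at most $R/2$ elements.

Let $\xi_t$ be the position of $t$ in its root, divided by $B$. For a cell $v$ at level $j$, define

$$u_{v,i}(x)=\sum_{t\in v}x_t\xi_t^{\,i-1}\quad(1\le i\le R),\qquad w_{v,i}=\lambda^{jR+i}\quad(0\le i\le R),$$

where $\lambda$ is chosen below. The *list* of $v$ consists of the $R$ *features* $w_{v,i}u_{v,i}(x)$, in order of $i$. Let $\Phi x\in\mathbb R^N$ concatenate the lists of all roots and all left children. Each root accounts for $2^JR\le2H^{14}M$ features, so $N\le4H^7n\le e^HK$.

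Apply Lemma 2.3 with $K'=(\chi+H^{-6})K$, and set

$$\Gamma=\Gamma(B,R),\qquad\lambda=\big(96\cdot4^H\Gamma_0\Gamma^2\big)^{-1},\qquad A=\Psi\Phi.\tag{7}$$

The number of rows is at most $(1+O(1/H))K'\le(\chi+\varepsilon)K$. The matrix $\Phi$ is block diagonal, and each block has squared Frobenius norm at most $2B\lambda^2\le1$. Thus $\|A\|\le1$.

Any estimate $\tilde z$ of $\Phi x$ gives estimates $\tilde u_{v,i}$ for all cells. For roots and left children, divide by the weights. For a right child, subtract the estimate for the left child from that for the parent. If $\tilde z$ has error at most $\omega$ in every feature under some root, induction on the level gives

$$|\tilde u_{v,i}-u_{v,i}(x)|\le2\omega/w_{v,i}\tag{8}$$

for all cells in that root. Taking $\tilde z=0$ and applying Lemma 2.2, part 1), to the leaves of each root yields

$$\|x\|_2\le\Gamma_1\|\Phi x\|_2\quad\text{for all }x,\qquad\Gamma_1=2B\Gamma\lambda^{-(J+1)R}.\tag{9}$$

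The following lemma is the main step. From an estimate of $\Phi x$, it produces a set $E$ and a prediction that is far more accurate outside a regular pair.

**Lemma 2.4:** Given $T$, $\tau>0$ and $\tilde z\in\mathbb R^N$, one can compute in polynomial time a set $E\subseteq[N]$ and a vector $z'$ with the following property. If $\mu_T(x)\le K$ and $\|\tilde z-\Phi x\|_2\le\tau$, then there is an $F$ such that $(E,F)$ is regular and

$$\|(\Phi x-z')_{(E\cup F)^c}\|_2\le\frac{\tau}{8\Gamma_0}.\tag{10}$$

If $\tilde z=0$, then $z'=0$.

*Proof:* Put $\omega=2^H\tau/\lceil\sqrt K\rceil$.

*Step 1) The algorithm.* For a cell $v$ and an integer $p$ with $|T\cap v|\le p\le R$, let $x^{v,p}$ be the output of Lemma 2.2 on $v$ for the data $\tilde u_{v,1},\dots,\tilde u_{v,p}$. Say that $p$ is *accepted* at $v$ if

$$|u_{v',i}(x^{v,p})-\tilde u_{v',i}|\le\frac{4\Gamma\omega}{\min\{w_{v',i},w_{v,p}\}}\quad\text{for all cells }v'\subseteq v\text{ and }1\le i\le R.\tag{11}$$

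Descend from each root, and stop on each branch at the first cell where some value is accepted. Call these cells *terminal* and the cells above them *open*. If the descent reaches a leaf where nothing is accepted, put all features under that root into $E$.

Otherwise the terminal cells partition the root. For each terminal $v$, let $p(v)$ be the least accepted value, and set $\hat x=x^{v,p(v)}$ on $v$. Each list falls under exactly one of three rules.

- **R1.** It belongs to an open root, or to the left child of a cell with two open children. Put the whole list into $E$.
- **R2.** It belongs to a terminal root $v$, or to the left child of an open cell $P$ that has a terminal child. In the latter case, *designate* a terminal child $v$ of $P$ with least $p(v)$. Put the first $p(v)$ features into $E$. For $i>p(v)$, predict the $i$th moment by $\tilde u_{P,i}-u_{v,i}(\hat x)$ if $v$ is a right child, and by $u_{v,i}(\hat x)$ otherwise.
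- **R3.** It belongs to the left child of a cell $P$ that is contained in, or equal to, a terminal cell. Predict its moments by those of $\hat x$.

Let $z'$ be zero on $E$, and equal to the weighted predicted moments elsewhere.

*Step 2) Accuracy.* Abbreviate $\mu_T(x;v)$ to $\mu(v)$. Call a root *bad* if some feature under it has error greater than $\omega$ in $\tilde z$. There are at most $\tau^2/\omega^2\le4K/4^H$ bad roots. By (5), they have at most $K/(2H^6)$ features in total. Put into $F$ all these features that are not in $E$.

Now consider a root that is not bad. If $\mu(v)\le R$, then Lemma 2.2 and (8) give

$$\|x^{v,\mu(v)}-x_v\|_1\le2\Gamma\omega/w_{v,\mu(v)},$$

so $\mu(v)$ is accepted at $v$. In particular, some value is accepted at every leaf, and

$$\mu(P)>R\ \text{ for open }P,\qquad p(v)\le\mu(v)\ \text{ for terminal }v.\tag{12}$$

Put $h=x-\hat x$ and $\kappa(v')=|\operatorname{supp}(h)\cap v'|$. Let $v$ be terminal. By (4),

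$$\kappa(v)\le\tfrac12\big(\mu(v)+p(v)\big).\tag{13}$$

By (8) and (11), every cell $v'\subseteq v$ satisfies

$$|u_{v',i}(h)|\le\frac{6\Gamma\omega}{\min\{w_{v',i},w_{v,p(v)}\}}.\tag{14}$$

Suppose $\kappa(v')\le d\le R$, and suppose also $d\ge p(v)$ if $v'=v$. Then (14) bounds the first $d$ moments of $h_{v'}$ by $6\Gamma\omega/w_{v',d}$. Lemma 2.2, part 1), gives

$$\|h_{v'}\|_1\le6\Gamma^2\omega/w_{v',d}.\tag{15}$$

This also bounds every moment of $h$ on every subcell of $v'$. We use it to define $F$ list by list.

Under R2, let $d(v)=\min\{R,\max\{\kappa(v),p(v)\}\}$, and put the features with $p(v)<i\le d(v)$ into $F$. For $i>d(v)$, the weight is at most $\lambda w_{v,d(v)}$. By (15) and (8), the weighted prediction error is at most $6\Gamma^2\lambda\omega+2\lambda^R\omega$.

Under R3, suppose first that $\kappa(P)\le R$. Put nothing into $F$. Every weight in the list is at most $\lambda w_{P,R}$, so (15) with $d=R$ bounds each weighted error by $6\Gamma^2\lambda\omega$.

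Suppose instead that $\kappa(P)>R$, and let $P_0,P_1$ be the left and right children. Put the first

$$d=\min\{\kappa(P_0),\kappa(P_1),R\}$$

features into $F$, and consider $i>d$. If $d=\kappa(P_0)$, apply (15) to $P_0$. If $d=\kappa(P_1)$, write $u_{P_0,i}(h)=u_{P,i}(h)-u_{P_1,i}(h)$. The first term is at most $6\Gamma\omega/w_{P,R}$ in magnitude by (14), and (15) applies to the second.

In all cases, each feature outside $E\cup F$ has error at most $12\Gamma^2\lambda\omega$. Since $\sqrt N\,\omega\le4^H\tau$, the choice (7) gives (10).

*Step 3) The number of intervals.* Outside the bad roots, each list contributes at most one interval to each of $E$ and $F$. A contributing list belongs to a root, to the left child of an open cell, or to the left child of a cell with $\kappa>R$. By (12) and (13), each level has at most $K/R\le K/H^7$ open cells and at most as many cells with $\kappa>R$.

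Thus at most $2(J+1)K/H^7$ lists contribute. This is at most $K/(2H^6)$, since $J+1\le H/4$ by (5). Counting the features of bad roots as singletons, each of $E,F$ is a union of at most $K/H^6$ intervals.

*Step 4) The size of the pair.* Call $|E|+2|F|$ the *cost*. Bad roots cost at most $K/H^6$. It remains to show that every other root costs at most $\chi$ times its load.

In case (a), such a root $v$ is terminal and $\kappa(v)\le R$. By (12) and (13), its cost is

$$p(v)+2\big(d(v)-p(v)\big)=2d(v)-p(v)\le\mu(v).\tag{16}$$

In case (b), let $I(P)$ count the features put into $F$ by R3 at parents contained in $P$. If $\kappa(P)\le R$, then $I(P)=0$. We claim that

$$R+I(P)\le\tfrac32\kappa(P)\quad\text{if }\kappa(P)>R.\tag{17}$$

If neither child has $\kappa>R$, the left side is at most $R+\kappa(P)/2$. If exactly one does, add the other child's $\kappa$ to the inequality for that child. If both do, add their two inequalities. This proves (17) by induction.

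For terminal $v$, put $c(v)=2d(v)-p(v)+2I(v)$. This covers the R3 lists inside $v$ and the R2 list that uses $v$, if there is one. If $\kappa(v)\le R$, then $c(v)\le\mu(v)$ as in (16). Otherwise $d(v)=R$, and (12), (13) and (17) give

$$c(v)\le3\kappa(v)-p(v)\le\tfrac12\big(3\mu(v)+p(v)\big)\le2\mu(v).\tag{18}$$

The open cells form a binary tree. Hence the number of R1 lists equals the number of open cells with two terminal children. Charge one R1 list, of cost $R$, to each such cell $P$. If $v$ is its designated child and $v'$ the other child, we claim

$$R+c(v)+2I(v')\le2\mu(P).$$

There are three possibilities.

- If $\kappa(v')>R$, then $R+2I(v')\le c(v')\le2\mu(v')$, and $c(v)\le2\mu(v)$.
- If $\kappa(v),\kappa(v')\le R$, the left side is at most $R+\mu(v)$, and $R<\mu(P)$.
- If $\kappa(v')\le R<\kappa(v)$, then (13) and (18) bound the left side by $2\mu(v)+p(v)$. Moreover $p(v)\le p(v')\le\mu(v')$.

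Every remaining terminal cell $v$ costs at most $2\mu(v)$. Summing gives $|E|+2|F|\le K'$ in both cases. $\square$

We can now describe the decoder. One *round* starts from a pair $(\tilde z,\tau)$ and does the following.

1) Compute $E$ and $z'$ by Lemma 2.4.
2) Apply Lemma 2.3 to $y-\Psi z'$, with support information $E$ and $\eta=\tau/(4\Gamma_0)$.
3) Add $z'$ to the output and round each entry to the nearest multiple of $\tau/(4N)$. Call the result $\tilde z_{\rm new}$.

Suppose $y=Ax^\circ+e^\circ$ with $\mu_T(x^\circ)\le K$. Then

$$\|\tilde z-\Phi x^\circ\|_2\le\tau,\quad\|e^\circ\|_2\le\frac\tau{8\Gamma_0}\quad\Longrightarrow\quad\|\tilde z_{\rm new}-\Phi x^\circ\|_2\le\frac\tau2.\tag{19}$$

Indeed, by (10), the vector $y-\Psi z'$ is within $\eta$ of $\Psi(\Phi x^\circ-z')_{E\cup F}$. Lemma 2.3 contributes an error of at most $\tau/4$. The part in (10) and the rounding contribute at most $\tau/8$ each.

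Implication (19) also bounds $A$ from below. Let $h\ne0$ be $K$-sparse. Take $T=\operatorname{supp}(h)$, $x^\circ=h$, $y=0$, $\tilde z=0$ and $\tau=\|\Phi h\|_2$. The round returns zero, so the conclusion of (19) fails. Hence its hypothesis on $e^\circ=-Ah$ fails. Together with (9), this gives

$$\|\Phi h\|_2\le8\Gamma_0\|Ah\|_2,\qquad\|h\|_2\le\Gamma_2\|Ah\|_2,\qquad\Gamma_2=8\Gamma_0\Gamma_1.\tag{20}$$

If $y=0$, the decoder returns zero. Otherwise it starts with $\tilde z=0$ and a power of two $\tau=\tau_0\in[16\Gamma_0\|y\|_2,\,32\Gamma_0\|y\|_2]$. It performs rounds, halving $\tau$ after each, as long as $\tau\ge8\Gamma_0\nu$ and $\|\tilde z\|_2\le2\tau_0$.

For every iterate, including the first, it forms a *candidate*: a nearest vector of load at most $K$ to the least-squares solution of $\Phi u=\tilde z$. It returns the candidate $x^*$ with least residual $\|y-Ax^*\|_2$.

To prove (3), let $x^\circ$ attain $\sigma_{K,T}(x)$, and put $\eta_0=\|e\|_2+\sigma_{K,T}(x)+\nu$. Then $\|y-Ax^\circ\|_2\le\eta_0$.

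If $\|y\|_2\le\eta_0$, the zero candidate has residual at most $\eta_0$. Otherwise (20) gives $\|\Phi x^\circ\|_2\le\tau_0$. By (19), the bound $\|\tilde z-\Phi x^\circ\|_2\le\tau$ then holds up to and including the first iterate with $\tau<8\Gamma_0\eta_0$, and the decoder does not stop earlier. By (9), the candidate from that iterate is within $2\Gamma_2\eta_0$ of $x^\circ$.

In either case $\|y-Ax^*\|_2\le(2\Gamma_2+1)\eta_0$. The vector $x^*-x^\circ$ is $K$-sparse by (4), so (20) gives

$$\|x^*-x^\circ\|_2\le\Gamma_2(2\Gamma_2+2)\eta_0.$$

Thus (3) holds with $C=5\Gamma_2^2$. Since $\ln(1/\lambda)=O(RH)$,

$$\ln C=O\big((J+1)R^2H\big).$$

This is $O(M^2H^{15})$ in case (a) and $O(H^{16})$ in case (b).

Finally, $H^7\le K\le n$, so $B$, $R$, $N$ and the bit lengths of all matrix entries are polynomial in $n$. There are $O(\log(2+\|y\|_2/\nu))$ rounds. The rounding and the test $\|\tilde z\|_2\le2\tau_0$ keep all iterates of polynomial bit length. This proves the theorem. ■

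## III. Discussion

We first determine what a support estimate is worth. The lower bound below is the usual linear-independence argument. The role of $|T|+2|T_0\setminus T|$ in uniqueness was observed in [1].

**Corollary 3.1:** Let $k\ge1$, $l$ and $\alpha$ be given, with $n-l\ge2(k-\alpha l)$, and put

$$K_*=2k-\max\{2\alpha-1,0\}\,l.$$

1) For $0<\varepsilon\le1$, there are a matrix with at most $(1+\varepsilon)K_*$ rows and a polynomial-time decoder such that, for all $x$, $e$ and all estimates $T$ of size $l$ and accuracy $\alpha$,
$$\|x-x^*\|_2\le C(\varepsilon,n/K_*)\big(\|e\|_2+\|x_{T_0^c}\|_2+\nu\big).$$

2) With fewer than $K_*$ rows, no decoder recovers all such $k$-sparse signals. This holds even without noise and with a matrix designed for a fixed $T$.

*Proof:* For 1), apply Theorem 2.1(a) with $K=K_*$. Give the decoder $T$ if $\alpha>1/2$, and the empty set otherwise. In both cases $x_{T_0}$ has load at most $K_*$.

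For 2), choose $\min\{l,2\alpha l\}$ indices in $T$ and $2(k-\alpha l)$ outside it. These $K_*$ indices form the union of two $k$-sets, each meeting $T$ in $\alpha l$ elements. If $m<K_*$, they support a nonzero vector in $\ker A$. This vector is the difference of two signals having those two sets as supports. ■

We now compare Theorem 2.1 with earlier results.

1) *Weighted $\ell_1$-minimization.* Suppose (2) recovers all the signals of Corollary 3.1 exactly. Then ordinary $\ell_1$-minimization recovers all $(k-\alpha l)$-sparse vectors from the columns outside $T$. By [7], this takes order $(k-\alpha l)\log\frac{n-l}{k-\alpha l}$ rows when $k-\alpha l\ge2$. So no improvement of the conditions in [2]–[5] can reach the count $K_*$ in general.

2) *The 50% rule.* In [2], the estimate improves the guarantees for (2) when $\alpha>1/2$. In [3], certain conditions and constants improve for every $\alpha>0$. Corollary 3.1 shows that for the least number of measurements, over all matrices and decoders, the dividing line is exactly $\alpha=1/2$.

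3) *Phase transitions.* Let $m=\lfloor\delta n\rfloor$ and $k=\lfloor\rho m\rfloor$, with $\delta,\rho\in(0,1)$ fixed. The threshold in $\rho$ for uniform $\ell_1$ recovery tends to zero with $\delta$ [6], [18]. Theorem 2.1(a) gives polynomial-time recovery with a constant independent of $n$ for every $\delta$ and every $\rho<1/2$. To our knowledge, no earlier polynomial-time decoder achieves this.

The next elementary lemma shows that $\rho<1/2$ is also necessary, and that $C$ must depend on both $\varepsilon$ and $n/k$. Its last inequality is the standard packing bound; compare [7], [19].

**Lemma 3.2:** Let $m<n$ and $2k\le n$. If $A$ has a $(2k,C)$-stable decoder, then

$$m\ge2k,\qquad C^2\ge\frac{2k}{m+1-2k},\qquad(1+2C)^m\ge\Big(\frac n{4k}\Big)^{k/2}.$$

*Proof:* Decode the midpoint of $Ax$ and $Ax'$ for $k$-sparse $x,x'$, and let $\nu\to0$. This gives $\|h\|_2\le C\|Ah\|_2$ for all $2k$-sparse $h$, so $m\ge2k$.

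Next take a nonzero kernel vector supported on $m+1$ indices. Let $h$ consist of its $2k$ largest entries and $h'$ of the rest. Then

$$\|Ah\|_2\le\|h'\|_2\le\sqrt{\frac{m+1-2k}{2k}}\,\|h\|_2,$$

which gives the second inequality.

Finally, there are at least $(n/4k)^{k/2}$ sets of size $k$ with pairwise intersections smaller than $k/2$ [9, Lemma 10.12]. The images of their indicator vectors are $\sqrt k/C$-separated in a ball of radius $\sqrt k$. Comparing volumes gives the third inequality. ■

Thus any scheme with $m=O(k)$ has $C$ at least a fixed positive power of $n/k$ when this ratio is large. Theorem 2.1(b) achieves a quasi-polynomial constant. For example, if $n=k^2$, it tolerates noise of relative size $\exp(-(\log n)^{O(1)})$, whereas consecutive Fourier measurements require $\exp(-\Omega(k))$.

Several ingredients have precedents besides [15], [16]. Nested inner codes are the basis of generalized concatenation [20], and separating layers by amplitude is superposition coding [21]. Local moments on dyadic cells underlie Alpert's bases [22]. Savings from a small family of supports are the theme of model-based sensing [23], and expander codes over the reals were studied in [24]. The step that makes these ideas apply to unrestricted supports is Lemma 2.4, which in case (a) preserves the load up to a vanishing fraction.

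## IV. Extensions

We consider correlation-bounded noise and Gaussian noise, the other two models treated in [3].

**Corollary 4.1:** Let $A$ and $C$ be as in Theorem 2.1. Let $Q$ have orthonormal rows spanning the row space of $A$. Given $y=Qx+e$, apply the decoder to $AQ^{\mathsf T}y$.

If $\|Q^{\mathsf T}e\|_\infty\le\eta$, then

$$\|x-x^*\|_2\le C\big(\sqrt M\sqrt K\,\eta+\sigma_{K,T}(x)+\nu\big).$$

If $e$ has independent $N(0,\varsigma^2)$ entries, then

$$\mathbb E\|x-x^*\|_2\le C\big(\varsigma\sqrt m+\sigma_{K,T}(x)+\nu\big).$$

*Proof:* We have $AQ^{\mathsf T}y=Ax+AQ^{\mathsf T}e$. The new noise has norm at most $\|Q^{\mathsf T}e\|_2=\|e\|_2$. This is at most $\sqrt n\,\eta$ in the first model, and has mean at most $\varsigma\sqrt m$ in the second. ■

Next we turn to the error-correction problem of Candès and Tao [25]. For Gaussian codes, linear programming cannot correct all error patterns beyond a fraction of about $0.239$, even at small rates [26]. The following codes approach the Singleton bound at every rate.

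**Corollary 4.2:** Fix $r,\gamma>0$ with $r+\gamma<1$. For every $n$, there is a subspace $\mathcal C\subseteq\mathbb R^n$ of dimension at least $rn$ with the following property. Suppose we receive $z+g+e$, where $z\in\mathcal C$. Suppose $g$ is arbitrary on $l$ known positions and $s$ unknown positions, is zero elsewhere, and

$$l+2s\le(1-r-\gamma)n.$$

Then $z$ can be found in polynomial time to within $C(r,\gamma)(\|e\|_2+\nu)$ in $\ell_2$-norm.

*Proof:* Put $K=\lfloor(1-r-\gamma)n\rfloor$. The case $K=0$ is trivial. Otherwise $n/K\le2/(1-r-\gamma)$. Apply Theorem 2.1(a) with $\varepsilon=\gamma$, and let $\mathcal C=\ker A$. Then $m\le(1-r)n$.

Multiplying the received word by $A$ gives $Ag+Ae$. Decode $g$, taking the known positions as $T$, and subtract the estimate from the received word. ■

## V. Conclusions

When sparsity is proportional to dimension and the matrix may be designed, uniform, stable and efficient recovery costs asymptotically no more measurements than uniqueness does. This remains true with a support estimate of known accuracy. For arbitrary $n$ and $k$, and fixed $\varepsilon$, $(4+\varepsilon)k$ measurements suffice with a constant quasi-polynomial in $n/k$.

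The constants are far too large for practical use, and we do not know how to certify a sampled matrix efficiently. We also leave open whether a polynomial-time decoder can achieve a constant polynomial in $n/k$ with $O(k)$ rows, or a quasi-polynomial constant with $(2+\varepsilon)k$ rows.
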